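\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\w}{\widehat}
\newcommand{\tl}{\tilde}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cqfd}{\hfill$\blacksquare$\medskip}
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{rem}{\sc Remark}[section]

\begin{document}

\title{{\itshape A short proof for the test of equality between two transformations of random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals are observed through two unknown monotone transformations. Boutahar and Pommeret proposed statistics for testing whether these transformations coincide, with a Chi-squared limit under the null hypothesis. We give a short proof of this limit from Lindeberg's theorem and Hoeffding's inequality. A single argument covers known and unknown signal distributions, under weaker assumptions. It needs no limit theorem for quantiles and no uniform convergence theorem for density estimators.
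\end{abstract}

\section{Introduction}

Many statistical problems involve a signal $Y$ which is distorted by an unknown increasing function $g$, so that one observes
\begin{equation}
X=g(Y).
\end{equation}
The function $g=F_X^{-1}\circ F_Y$ is usually estimated by inserting empirical distribution functions. This estimator appears in the study of shift functions (Doksum \cite{dok}, Doksum and Sievers \cite{ds}), of treatment effects (Athey and Imbens \cite{ai}) and of transport maps (see Balakrishnan \emph{et al.} \cite{bmw} for a review). Its asymptotic normality is commonly deduced from a Bahadur representation (see Ghosh \cite{gho} and \cite[Section 5.1]{bmw}), or from Donsker's theorem and the functional delta method (as recently in Liang \cite[Theorem 4.3]{lia}).

The limiting variance involves the density of $X$, which has to be estimated at a random point, as in the quantile tests of Kosorok \cite{kos}. The standard tool is uniform consistency of the kernel estimator. It rests on a uniform bound for an empirical process and on some regularity of the kernel (see Nadaraya \cite{nad}, or Einmahl and Mason \cite{em}).

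Boutahar and Pommeret \cite{bp} consider two such models, $X=g(Y)$ and $\tl X=\tl g(\tl Y)$, with $g$ and $\tl g$ continuous and increasing. They test
\begin{equation}
H_0: g=\tl g \qquad\mbox{against}\qquad H_1: g\neq\tl g
\end{equation}
from samples of $X$ and $\tl X$, in two situations:
\begin{itemize}
\item[\emph{Case 1}] The laws of the two signals are given.
\item[\emph{Case 2}] These laws are estimated from two training samples.
\end{itemize}
Their main result \cite[Propositions 2.2 and 2.4]{bp} is that the corresponding statistics $T_1(y)$ and $T_2(y)$ are asymptotically Chi-squared under $H_0$. (The later article \cite{bp2} states other limit laws, which we do not consider.) Their proof imports a quantile limit theorem of Sen \cite{sen}, and carries it to Case 2 by the delta method and conditional characteristic functions. The variance is handled by an imported uniform rate for kernel estimators and a Taylor expansion.

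We replace these steps by two observations on the estimator $\w g(y)$.
\begin{itemize}
\item It is an order statistic. Even when its rank is random, the event $\{\w g(y)\le x\}$ only compares two independent proportions. One mean and one variance then give the limit law in both cases, with no linearization of the quantile function.
\item It is one of the $n$ observations. The density estimator therefore has to be controlled at $n$ points only, and a union bound suffices.
\end{itemize}
The devices themselves are known. The first adapts the classical inversion argument for a quantile of fixed level (Serfling \cite[Section 2.3.3]{ser}), and a two-sample inversion underlies the bands of \cite{ds}. Hoeffding's inequality and a union bound are applied to leave-one-out kernel sums in Cruz Cort\'es and Scott \cite{cs}, among others. Our treatment of the bias follows Parzen \cite{par}. Our contribution is to show that these devices give the whole theorem.

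Apart from elementary facts such as Slutsky's lemma, the proof uses two results.
\begin{itemize}
\item[(L)] \emph{Lindeberg's theorem, bounded case} \cite[Theorem 27.2]{bil}. Let $W_n$ be a constant plus a finite sum of independent variables, each bounded in absolute value by $\varepsilon_n\to0$. If $EW_n\to\mu$ and $\Var W_n\to v>0$, then $W_n\toD{\cal N}(\mu,v)$.
\item[(H)] \emph{Hoeffding's inequality} \cite{hoe}. If $S$ is a sum of at most $n$ independent variables with values in $[-M,M]$, then $P(|S-ES|>s)\le 2\exp(-s^2/(2nM^2))$ for all $s>0$.
\end{itemize}

In Section 2 we put the two cases in a common form, prove the main result and deduce the behaviour under alternatives. In Section 3 we comment on the numerical study of \cite{bp}.

\section{The test statistic}

Fix $y$. Let $F$ and $f$ be the distribution function and the density of $X$, and put $p=F_Y(y)$ and $q=g(y)$. Since $\{X<q\}\subset\{Y\le y\}\subset\{X\le q\}$ and $X$ has no atom,
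$$F(q)=p.$$
Every symbol has a counterpart for the second model, marked with a tilde. All samples are i.i.d.\ and, as in the proofs of \cite{bp}, independent of one another. We write $X_{(i)}$ for the order statistics and $[\,\cdot\,]$ for the integer part.

\subsection{Case 1: known signal distributions}

The data for the first model are $X_1,\dots,X_n$. The estimator is $\w g(y)=X_{(R)}$, where we set
$$\w p=p,\qquad R=[np]+1,\qquad N=n.$$

\subsection{Case 2: unknown signal distributions}

A training sample $Y_1,\dots,Y_{n_y}$ is also available. The estimator is again $\w g(y)=X_{(R)}$, now with
$$\w p=\frac1{n_y}\sum_{j=1}^{n_y}{\bf 1}_{\{Y_j\le y\}},\qquad R=\max([n\w p],1),\qquad N=\frac{nn_y}{n+n_y}.$$
The maximum only serves to define the estimator of \cite{bp} when $[n\w p]=0$.

\subsection{Behaviour of the tests under $H_0$}

With the convention $n_y=\infty$ in Case 1, both cases satisfy
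\begin{equation}\label{common}
|R-n\w p|\le1\qquad\mbox{and}\qquad \frac Nn+\frac N{n_y}=1,
\end{equation}
and we no longer distinguish them. Put $m=N\tl N/(N+\tl N)$. We assume:
\begin{itemize}
\item $(A_1)$ $N\to\infty$, $\tl N\to\infty$ and $N/(N+\tl N)\to b\in[0,1]$.
\item $(A_2)$ $f$ is positive and continuous at $q$, and so is $\tl f$ at $\tl q$.
\end{itemize}
Note that $(A_2)$ forces $p,\tl p\in(0,1)$. Under $H_0$ we have $q=\tl q$, so the next result contains Propositions 2.1 and 2.3 of \cite{bp}.

\begin{prop}\label{normal}
Under $(A_1)$--$(A_2)$, in both cases,
$$\Delta:=\sqrt m\,\big\{(\w g(y)-q)-(\w{\tl g}(y)-\tl q)\big\}\toD{\cal N}(0,\sigma^2(y)),$$
where
$$\sigma^2(y)=(1-b)\frac{p(1-p)}{f^2(q)}+b\,\frac{\tl p(1-\tl p)}{\tl f^2(\tl q)}>0.$$
\end{prop}

\noindent{\sc Proof.}
Fix $t\in\mathbb R$, let $x=q+t/\sqrt N$, and let $\w F$ be the empirical distribution function of the $X_i$. Then
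$$\big\{\sqrt N(\w g(y)-q)\le t\big\}=\big\{R\le n\w F(x)\big\}=\{W\le\rho\},\qquad W=\sqrt N\big(\w p-\w F(x)\big),$$
where $\rho=\sqrt N(\w p-R/n)$. By (\ref{common}), $|\rho|\le N^{-1/2}$, and $W$ is a constant plus a sum of independent terms bounded by $N^{-1/2}$. Moreover,
\begin{align*}
EW&=\sqrt N\big(F(q)-F(x)\big)\to-tf(q),\\
\Var W&=\frac N{n_y}\,p(1-p)+\frac Nn\,F(x)(1-F(x))\to p(1-p).
\end{align*}
By (L), $P(W\le\rho)\to\Phi\big(tf(q)/\sqrt{p(1-p)}\big)$, where $\Phi$ is the standard normal distribution function. In other words,
$$\sqrt N(\w g(y)-q)\toD{\cal N}\big(0,\,p(1-p)/f^2(q)\big).$$
The same holds in the second model, which is independent of the first. Since $m/N\to1-b$ and $m/\tl N\to b$, the result follows.
\cqfd

Given a kernel $K$, a bandwidth $h=h_n$ and a trimming level $e_n>0$, the density estimator of \cite{bp} is
$$\w f(x)=\max(\bar f(x),e_n),\qquad \bar f(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big).$$
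The statistic, called $T_1(y)$ in Case 1 and $T_2(y)$ in Case 2, is
$$T(y)=\frac{m\big(\w g(y)-\w{\tl g}(y)\big)^2}{\w\sigma^2(y)},\qquad
\w\sigma^2(y)=(1-b)\frac{\w p(1-\w p)}{\w f(\w g(y))^2}+b\,\frac{\w{\tl p}(1-\w{\tl p})}{\w{\tl f}(\w{\tl g}(y))^2}.$$
The class of kernels is not specified in \cite{bp}. We allow any bounded integrable $K$ with $\int K=1$ and $uK(u)\to0$ as $|u|\to\infty$. These are the conditions of \cite{par}, met by the quartic, uniform and Gaussian kernels and by the usual higher order ones. We also assume:
\begin{itemize}
\item $(A_3)$ $e_n\to0$, $h_n\to0$ and $nh_n^2/\log n\to\infty$.
\end{itemize}
In \cite{bp} the densities are positive and ${\cal C}^k$ with $k\geq 1$, which gives $(A_2)$ at every $y$. There $e_n\simeq n^{-c_2}$ and $h_n\simeq n^{-c_1}$ with $0<c_2/k<c_1<1/(1+2k)\le1/3$, which gives $(A_3)$. So the next result contains Propositions 2.2 and 2.4 of \cite{bp}.

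\begin{prop}\label{main}
Under $(A_1)$--$(A_3)$, in both cases, $\w\sigma^2(y)\toP\sigma^2(y)$. If moreover $H_0$ holds, then
$$T(y)\toD\chi^2_1.$$
\end{prop}

The proof rests on the following lemma.

\begin{lem}\label{select}
Assume $(A_2)$--$(A_3)$. Let $\xi$ be one of the observations $X_1,\dots,X_n$, chosen by any random rule. If $\xi\toP q$, then $\w f(\xi)\toP f(q)$.
\end{lem}

\noindent{\sc Proof.}
Let $M=\sup|K|$ and $f_h(x)=E\bar f(x)=\int K(u)f(x+hu)\,du$. Given $X_i=x$, the variable $nh\{\bar f(X_i)-f_h(X_i)\}$ is the centred sum of the $n-1$ independent terms $K((X_j-x)/h)$, $j\ne i$, plus the number $K(0)-hf_h(x)\in[-2M,2M]$. Apply (H) with $s=nh\varepsilon$, and take a union bound over $i=1,\dots,n$. For every $\varepsilon>0$ we get
\begin{equation}\label{union}
P\Big(|\bar f(\xi)-f_h(\xi)|>\varepsilon+\frac{2M}{nh}\Big)\le2n\exp\Big(-\frac{nh^2\varepsilon^2}{2M^2}\Big)\to0.
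\end{equation}

Next, $f_h(x)\to f(q)$ as $(x,h)\to(q,0)$. Indeed, choose $\delta>0$ such that $f$ is bounded on $[q-2\delta,q+2\delta]$. The integral over $|u|\le\delta/h$ tends to $f(q)$ by dominated convergence. Since $\int f(x+hu)\,du=1/h$, the rest is bounded by $\delta^{-1}\sup_{|u|>\delta/h}|uK(u)|$, which tends to $0$.

Hence $f_h(\xi)\toP f(q)$, and (\ref{union}) gives $\bar f(\xi)\toP f(q)$. As $e_n\to0$, trimming does not change the limit.
\cqfd

\noindent{\sc Proof of Proposition \ref{main}.}
The proof of Proposition \ref{normal} shows that $\w g(y)\toP q$, so the lemma applies to $\xi=\w g(y)$. Also $\w p\toP p$ by the law of large numbers. The same holds in the second model, whence $\w\sigma^2(y)\toP\sigma^2(y)$. Under $H_0$ we have $T(y)=\Delta^2/\w\sigma^2(y)$, and Slutsky's lemma concludes.
\cqfd

\begin{rem}
The proof in \cite{bp} uses the bound $\sup|\w f^2-f^2|=O_P(h^{2k}+\log n/(nh))$, stated there as Lemma 2.1. This is too strong as written. For $k=1$ and $h=n^{-1/4}$ it would give an error $O_P(n^{-1/2})$, whereas $\bar f(x)$ has Gaussian fluctuations of order $(nh)^{-1/2}=n^{-3/8}$ (see \cite{par}). Lemma \ref{select} above also repairs this step.
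\end{rem}

\subsection{Behaviour of the tests under $H_1$}

The main result is now proved. The same argument yields Proposition 2.5 of \cite{bp}, which is stated there without proof. We give the normalized noncentrality parameter in (ii), and add the necessary condition $\kappa(y)\neq0$ in (iii).

\begin{prop}
Assume $(A_1)$--$(A_3)$.

\noindent a. Fixed alternatives. If $g(y)\ne\tl g(y)$, then $T(y)\toP+\infty$.

\noindent b. Local alternatives. Let $\tl g=g+m^{-\beta}\kappa$ be continuous and increasing, with $\beta>0$. Suppose that $g(\tl Y)$ and each $\tl g(\tl Y)$ have positive continuous densities, and compute $\sigma^2(y)$ at $\tl g=g$.
\begin{itemize}
\item[(i)] If $\beta>1/2$, then $T(y)\toD\chi^2_1$.
\item[(ii)] If $\beta=1/2$, then $T(y)\toD(Z-\kappa(y)/\sigma(y))^2$, where $Z\sim{\cal N}(0,1)$.
\item[(iii)] If $\beta<1/2$ and $\kappa(y)\ne0$, then $T(y)\toP+\infty$.
\end{itemize}
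\end{prop}

\noindent{\sc Proof.}
All the statements follow from the identity
$$T(y)=\big(\Delta+\sqrt m\,(q-\tl q)\big)^2/\,\w\sigma^2(y)$$
and the limits of $\Delta$ and $\w\sigma^2(y)$. In part b we must check that these limits persist, since $\tl q$ and $\tl f$ now depend on $m$. After translation by $\tl q$, the proofs above use $(A_2)$ only through the convergence of $\tl f(\tl q+s)$ to a positive constant as $s\to0$ and $m\to\infty$ jointly.

To verify this convergence, put $G=g\circ F_{\tl Y}^{-1}$ and $J=\kappa\circ F_{\tl Y}^{-1}$. Then $G$ and $Q_m=G+m^{-\beta}J$ are the quantile functions of $g(\tl Y)$ and $\tl g(\tl Y)$. They are ${\cal C}^1$ with positive derivatives, so $J$ is ${\cal C}^1$ too. Since $Q_m(\tl p)=\tl q$, $Q_m\to G$ pointwise and $G$ is strictly increasing, $u=Q_m^{-1}(\tl q+s)$ tends to $\tl p$. Therefore
$$\tl f(\tl q+s)=\frac1{G'(u)+m^{-\beta}J'(u)}\to\frac1{G'(\tl p)},$$
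which is the density of $g(\tl Y)$ at $g(y)$.
\cqfd

\section{Remarks on the simulations and data study}

\subsection{The bandwidth}

The simulations of \cite{bp} take $h_n=n^{-1/2}$, which satisfies neither their assumptions nor $(A_3)$. This choice is covered if we replace (H) by Bernstein's inequality \cite[Chapter 2]{blm}, whose bound in the same setting is $2\exp(-s^2/(2\Var S+4Ms/3))$.

For $|x-q|\le\delta$, each term $K((X_j-x)/h)$ has variance at most $Mh\int|K(u)|f(x+hu)\,du\le Ch$, by the splitting used in Lemma \ref{select}. The bound in (\ref{union}) then becomes $P(|\xi-q|>\delta)+2ne^{-cnh}$, with $c>0$ independent of $n$. So all the results hold with $nh_n/\log n\to\infty$ in place of $nh_n^2/\log n\to\infty$.

\subsection{Paired observations}

Independence of the samples cannot be dropped in Case 2. Suppose that $X_i=g(Y_i)$ for the very $Y_i$ of the training sample, and likewise in the second model. With probability tending to one, $\w g(y)$ is then the largest observation not exceeding $q$. Thus $\w g(y)-q=O_P(1/n)$ and, as Lemma \ref{select} still applies, $T_2(y)\toP0$ under $H_0$. The Framingham measurements studied in \cite{bp} are repeated on the same individuals, so they fall outside the independent sampling considered here.

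\begin{thebibliography}{99}

\bibitem{ai} S. Athey and G.W. Imbens, \emph{Identification and inference in nonlinear difference-in-differences models}, Econometrica 74 (2006), pp. 431--497.

\bibitem{bmw} S. Balakrishnan, T. Manole and L. Wasserman, \emph{Statistical inference for optimal transport maps: recent advances and perspectives}, arXiv:2506.19025, 2025.

\bibitem{bil} P. Billingsley, \emph{Probability and Measure}, Third Edition, Wiley, 1995.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{bp} M. Boutahar and D. Pommeret, \emph{Testing for equality between two transformations of random variables}, arXiv:1110.6896, 2011.

\bibitem{bp2} M. Boutahar and D. Pommeret, \emph{A test for the equality of monotone transformations of two random variables}, ESAIM Probab. Stat. 20 (2016), pp. 510--526.

\bibitem{cs} E. Cruz Cort\'es and C. Scott, \emph{Consistent kernel density estimation with non-vanishing bandwidth}, arXiv:1705.08921, 2017.

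\bibitem{dok} K. Doksum, \emph{Empirical probability plots and statistical inference for nonlinear models in the two-sample case}, Ann. Statist. 2 (1974), pp. 267--277.

\bibitem{ds} K. Doksum and G.L. Sievers, \emph{Plotting with confidence: graphical comparisons of two populations}, Biometrika 63 (1976), pp. 421--434.

\bibitem{em} U. Einmahl and D.M. Mason, \emph{Uniform in bandwidth consistency of kernel-type function estimators}, Ann. Statist. 33 (2005), pp. 1380--1403.

\bibitem{gho} J.K. Ghosh, \emph{A new proof of the Bahadur representation of quantiles and an application}, Ann. Math. Statist. 42 (1971), pp. 1957--1961.

\bibitem{hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), pp. 13--30.

\bibitem{kos} M.R. Kosorok, \emph{Two-sample quantile tests under general conditions}, Biometrika 86 (1999), pp. 909--921.

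\bibitem{lia} T. Liang, \emph{Nonparametric point identification of treatment effect distributions via rank stickiness}, arXiv:2604.21548, 2026.

\bibitem{nad} E.A. Nadaraya, \emph{On non-parametric estimates of density functions and regression curves}, Theory Probab. Appl. 10 (1965), pp. 186--190.

\bibitem{par} E. Parzen, \emph{On estimation of a probability density function and mode}, Ann. Math. Statist. 33 (1962), pp. 1065--1076.

\bibitem{sen} P.K. Sen, \emph{Limiting behavior of regular functionals of empirical distributions for stationary $*$-mixing processes}, Z. Wahrsch. Verw. Gebiete 25 (1972), pp. 71--82.

\bibitem{ser} R.J. Serfling, \emph{Approximation Theorems of Mathematical Statistics}, Wiley, 1980.

\end{thebibliography}

\end{document}
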